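# The Size of the Bilinear Partition in Zero-Sum Games with Incomplete Information

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ponssard and Sorin proved that the value of a finite zero-sum game with independent private types is bilinear on the products of two finite partitions of the simplexes of priors. We estimate the number of cells needed in the first simplex. With $k,l\ge2$ types and $m,n\ge20$ moves, the worst case is $\binom{km+nl}{km}^{\Theta(k)}$. If payoffs lie in $[-1,1]$ and an error $\varepsilon$ is allowed, the numbers of moves drop out. For fixed $k\ge 2$ and $l$, the worst case is then of order $\varepsilon^{-3(k-1)/4}$ if $l=2$ and $\varepsilon^{-(k-1)}$ if $l\ge4$. If $l=3$, it is $\varepsilon^{-(k-1)}$ divided by a factor lying between two positive powers of $\log(1/\varepsilon)$.

## 1. Introduction

We study the following games. Player 1 has a finite set $R$ of types and a finite set $I$ of moves; those of player 2 are $S$ and $J$. Put $k=|R|$, $l=|S|$, $m=|I|$, $n=|J|$.

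The types $r$ and $s$ are drawn independently, with laws $p\in P=\Delta(R)$ and $q\in Q=\Delta(S)$. Each player learns only his own type. Moves $i$ and $j$ are then chosen simultaneously, and player 2 pays $a^{rs}_{ij}$ to player 1. We write $V(p,q)$ for the value.

*Ponssard/Sorin* [1980] proved that $V$ is concave in $p$, convex in $q$ and piecewise bilinear: $P$ and $Q$ have finite partitions into convex polyhedra such that $V$ is bilinear on each product of two cells. They proposed to compute $V$ from these partitions, but gave no estimate of their size. We strengthen their theorem in two ways.

Theorem 1 bounds the number of cells in $P$ by $B^{4(k-1)}$, where
$$B=\binom{km+nl}{km}.$$
For $k,l\ge2$ and $m,n\ge20$, this is optimal up to the constant in the exponent. For fixed $k,l\ge2$, the right constant tends to $1/2$ as $m,n\to\infty$ with $m/n\to0$ or $\infty$.

Theorem 2 allows an error $\varepsilon$, for payoffs in $[-1,1]$. Its bounds do not depend on $m$ and $n$, so they also cover limit values of repeated games, for which exact piecewise bilinearity can fail. The optimal exponent of $1/\varepsilon$ is $(k-1)\min(l+1,4)/4$. The bounds match up to a factor depending on $k,l$, except that the power of a logarithm remains undetermined when $l=3$.

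The closest earlier results concern a single function $V(\cdot,q)$, which is the value of a multiparametric linear program [*Gal/Nedoma*, 1972]. Such a value can have exponentially many pieces [*Murty*, 1980; *Amenta/Ziegler*, 1999]. It can be approximated with $O(\varepsilon^{-(k-1)/2})$ pieces [*Dudley*, 1974; *Bronshtein/Ivanov*, 1975], and this is the case $l=1$ of Theorem 2. For recent approximation algorithms see *Nemesch et al.* [2026].

Here one partition must serve all $q$ at once. Partitions of this kind appear in the theory of projections of polytopes [*Billera/Sturmfels*, 1992], but we know of no earlier sharp estimates in the present setting.

Section 2 contains the lemmas, and section 3 the theorems with the proofs of the upper bounds. Applications follow in section 4. The two examples of section 5 prove the lower bounds.

## 2. The LP Formulation and a Regularization

### 2.1 Walls and Patterns

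Let $X(p)$ be the set of $\alpha\ge0$ with $\sum_i\alpha_i^r=p^r$ for all $r$, and $Y(q)$ the set of $\beta\ge0$ with $\sum_j\beta_j^s=q^s$ for all $s$. Put
$$v^s(\alpha)=\min_j\sum_{r,i}a^{rs}_{ij}\alpha^r_i,\qquad w^r(\beta)=\max_i\sum_{s,j}a^{rs}_{ij}\beta^s_j .$$
The dual programs of *Ponssard/Sorin* [1980, Lemma 2] read
$$V(p,q)=\max_{\alpha\in X(p)}q\cdot v(\alpha)=\min_{\beta\in Y(q)}p\cdot w(\beta).\tag{1}$$
In particular, each $V(\cdot,q)$ is concave and piecewise linear. A *wall* is a hyperplane spanned by a common facet of two maximal domains of linearity of $V(\cdot,q)$, for some $q$.

The *pattern* of $\alpha\in\Delta(R\times I)$ lists its zero coordinates and, for each $s$, the moves $j$ attaining $v^s(\alpha)$. The points with a given pattern form a *region*. A region is convex and relatively open, and $v$ is linear on it. The same definitions apply to $\beta$.

*Lemma 1:* The number of walls is at most the number of patterns of either player.

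*Proof:* Fix $q$. Let $\Phi$ be a common facet of two domains on which $V(\cdot,q)$ equals the linear forms $g_1$ and $g_2$. For each player we find a region from which the wall can be recovered without knowing $q$.

The form $g=(g_1+g_2)/2$ is at least $V(\cdot,q)$, with equality exactly on $\Phi$. Write $p(\alpha)$ for the marginal of $\alpha$. By (1), the function $g(p(\alpha))-q\cdot v(\alpha)$ is nonnegative, and its zero set projects onto $\Phi$. It is linear on each region, so this zero set is a union of regions. The projection of one of them spans the wall.

Now fix $p$ in the relative interior of $\Phi$, and let $O$ be the convex set of optimal $\beta$ at $(p,q)$. For $\beta\in O$, the form $w(\beta)$ supports $V(\cdot,q)$ at $p$, so it lies on the segment $[g_1,g_2]$. Both ends occur, as one sees by taking limits of optimal strategies from the two sides of $\Phi$. Thus $w$ takes infinitely many values on $O$, and it is nonconstant on $E\cap O$ for some region $E$.

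The linear function $p\cdot w$ attains its minimum on the relatively open set $E\cap Y(q)$, so this set lies in $O$. Its directions are the directions of $E$ with zero marginal, and they do not depend on $q$. Their image under $w|_E$ is the line spanned by $g_1-g_2$, which determines the wall. ∎

Put $\mu=\min(km,nl)$ and $\nu=\max(km,nl)$.

*Lemma 2:* One of the players has fewer than $B^4$ patterns. If $k,l$ are fixed, $\mu\to\infty$ and $\nu/\mu\to\infty$, he has at most $B^{1/2+o(1)}$.

*Proof:* By symmetry let $\mu=km$. Put $\rho=(\mu+\nu)/\mu\ge2$, so that $B\ge\rho^\mu$. Consider the cone in $\mathbf R^{\mu+l}$ defined by the $\mu+\nu$ inequalities
$$\alpha\ge0,\qquad v^s\le\sum_{r,i}a^{rs}_{ij}\alpha_i^r .$$
The pattern of $\alpha$ is the set of inequalities that are tight at $(\alpha,v(\alpha))$. This set is determined by a maximal linearly independent subset. If $l\le\mu$, the number of patterns is therefore at most
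$$\sum_{i\le2\mu}\binom{\mu+\nu}{i}\le(e\rho/2)^{2\mu}<\rho^{3\mu}.$$

If $l>\mu$, then $n<\rho-1$. The pattern is determined by the signs of $H=\mu+l\binom n2\le\mu\rho^2/2$ linear forms on $\mathbf R^\mu$. By the usual count of the faces of a hyperplane arrangement, the number of sign vectors is at most
$$\sum_{i\le\mu}2^i\binom Hi\le(e\rho^2)^\mu<\rho^{4\mu}.$$

Finally, the cone is pointed, so it is the cone over a polytope of dimension $D=\mu+l-1$ with at most $\mu+\nu$ facets. By the upper bound theorem [*McMullen*, 1970], such a polytope has at most $2^{D+1}\binom{\mu+\nu}{\lfloor D/2\rfloor}$ nonempty faces. In the stated limit, the logarithm of this number is at most $(1/2+o(1))\mu\log\rho$. ∎

### 2.2 Concave-Convex Functions

Put $d=k-1$ and $d'=l-1$. For questions of approximation we drop one coordinate and regard $P$ and $Q$ as subsets of $\mathbf R^d$ and $\mathbf R^{d'}$. "Bilinear" then means affine in each variable. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $k$ and $l$.

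Let $\mathcal V$ be the class of concave-convex functions on $P\times Q$ that are $\Lambda$-Lipschitz in each variable, where $\Lambda=2\sqrt{k+l}$ and the norm is Euclidean. It contains the value of every game with payoffs in $[-1,1]$. Fix $V\in\mathcal V$.

A *tangent element* is a quadruple $(p,q,w,v)$, where $w$ is a supergradient of $V(\cdot,q)$ at $p$, $v$ is a subgradient of $V(p,\cdot)$ at $q$, and $|w|,|v|\le\Lambda$. There is one at every $(p,q)$. The next lemma combines Dudley's argument with the parametrization of *Minty* [1962] and the monotone operator of a saddle function [*Rockafellar*, 1970].

*Lemma 3:* For $0<\varepsilon\le1$, the tangent elements can be divided into $O(\varepsilon^{-(d+d')/2})$ classes of diameter at most $\sqrt\varepsilon$. If $(p_0,q_0,w_0,v_0)$ belongs to a class and
$$g(p,q)=V(p_0,q_0)+w_0\cdot(p-p_0)+v_0\cdot(q-q_0),$$
then $|V(p,q)-g(p,q)|\le\varepsilon$ for every element $(p,q,w,v)$ of that class.

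*Proof:* Take two elements. Passing through $(p,q')$ and through $(p',q)$ gives
$$w'\cdot(p'-p)+v\cdot(q'-q)\le V(p',q')-V(p,q)\le w\cdot(p'-p)+v'\cdot(q'-q).\tag{2}$$
Hence $(w-w')\cdot(p'-p)+(v'-v)\cdot(q'-q)\ge0$. Expanding squares shows that the map $(p,q,w,v)\mapsto(p-w,q+v)$ does not decrease distances. Its range is bounded in $\mathbf R^{d+d'}$, and we take as classes the inverse images of cubes of diameter $\sqrt\varepsilon$. The last assertion follows from (2). ∎

The *defect* of a function $f$ on a segment $[p,p']$ is
$$2f\Big(\frac{p+p'}2\Big)-f(p)-f(p').$$
It is additive in $f$, and nonnegative when $f$ is concave.

Extend $V$ to $\mathbf R^d\times Q$ by the formula $\max_{p'\in P}\{V(p',q)-\Lambda|p-p'|\}$. The extension is still concave-convex and $\Lambda$-Lipschitz in each variable. We regularize it in the manner of *Moreau* [1965]:
$$U(p,\zeta)=\min_{q\in Q}\{V(p,q)+\tfrac12|q-\zeta|^2\},\qquad\zeta\in\mathbf R^{d'}.$$
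Each $U(\cdot,\zeta)$ is concave and $\Lambda$-Lipschitz. Let $Z$ be the ball $|\zeta|\le1+\Lambda$.

*Lemma 4:* Fix a segment in $\mathbf R^d$, and let $\Delta(\zeta)$ be the defect of $U(\cdot,\zeta)$ on it.

(i) The defect of every $V(\cdot,q)$ on this segment is at most $\max_Z\Delta$.

(ii) The function $\sqrt\Delta$ is 2-Lipschitz.

*Proof:* (i) Let $\bar p$ be the midpoint, $v$ a subgradient of $V(\bar p,\cdot)$ at $q$ with $|v|\le\Lambda$, and $\zeta=q+v$. Then $U(\cdot,\zeta)\le V(\cdot,q)+|v|^2/2$, with equality at $\bar p$. This gives the inequality between the defects.

(ii) The function $U(p,\cdot)$ is convex, and $U(p,\zeta)-|\zeta|^2/2$ is concave in $\zeta$. So $U(p,\cdot)$ has a 1-Lipschitz gradient, and $\Delta$ has a 4-Lipschitz gradient. As in *Glaeser* [1963],
$$0\le\Delta\big(\zeta-\tfrac14\nabla\Delta(\zeta)\big)\le\Delta(\zeta)-\tfrac18|\nabla\Delta(\zeta)|^2 .$$
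Thus $|\nabla\sqrt{\Delta+\eta}\,|\le\sqrt2$ for every $\eta>0$. ∎

The last lemma is needed only for $l=3$. It is a quantitative relative of Sard's theorem for plane functions with Lipschitz gradient [*Bates*, 1993].

*Lemma 5:* Let $d'=2$, $0<\kappa\le1$ and $0<\delta\le1/2$. On a line in $\mathbf R^d$ parametrized by length, let $\Delta(x,h,\zeta)$ be the defect of $U(\cdot,\zeta)$ on $[x-h,x+h]$. Then the set
$$F=\{x\in[0,1]:\ \Delta(x,\delta,\zeta)>\kappa\delta\text{ for some }\zeta\in Z\}$$
has measure $|F|\le C/(\kappa^3\log(1/\delta))$.

*Proof:* Put $L=\lfloor\log_2(1/\delta)\rfloor$. We may assume that $\kappa L$ is large, since otherwise the bound is trivial. For $x\in F$, let $\zeta_x$ be the first suitable term of a fixed dense sequence in $Z$.

Let the measure $\sigma_\zeta$ be minus the second derivative of $U(\cdot,\zeta)$ along the line. Its mass is at most $2\Lambda$, and
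$$\Delta(x,h,\zeta)/h=\int(1-|y-x|/h)_+\,d\sigma_\zeta(y).$$
This is nondecreasing in $h$. By Lemma 4(ii), for $x\in F$,
$$h\ge\delta,\quad|\zeta-\zeta_x|\le\tfrac14\sqrt{\kappa h}\quad\Longrightarrow\quad\sigma_\zeta\big((x-h,x+h)\big)\ge\kappa/4.\tag{3}$$

We first separate the points $\zeta_x$ over a long range of scales. Call $j\in\{1,\dots,L-1\}$ *heavy* for $x$ if
$$\sigma_{\zeta_x}\{y:2^{-j-1}<|y-x|<2^{-j+2}\}\ge\kappa/4.$$
Each $x$ has at most $24\Lambda/\kappa$ heavy indices. Choose $\lceil48\Lambda/\kappa\rceil$ disjoint blocks of $2T$ consecutive indices, with $T\ge\max(5,c\kappa L)$. By averaging, some block $j_0+1,\dots,j_0+2T$ contains no heavy index for the points of a set $F'\subset F$ with $|F'|\ge|F|/2$. Put $H=2^{-j_0}$. For $x,x'\in F'$,
$$4^{-T}H\le|x-x'|\le H\quad\Longrightarrow\quad|\zeta_x-\zeta_{x'}|>\tfrac18\sqrt{\kappa|x-x'|}.\tag{4}$$
Indeed, take $j$ in the block with $2^{-j}\le|x-x'|\le2^{-j+1}$. If (4) failed, then (3), applied at $x'$ with $h=2^{-j-1}$ and $\zeta=\zeta_x$, would make $j$ heavy for $x$.

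Next consider nested partitions of the line into intervals of length $h_i=2^{-i}H$, for levels $i=0,\dots,T$. Put $\gamma=1/(4T+4)\ge2^{-T}$. Under a uniform random translation of these partitions, a point lies within $\gamma h_i$ of an endpoint of level $i$ with probability $2\gamma$. So, for some translation, the points of $F'$ for which this happens at no level form a set $F''$ with $|F''|\ge|F|/4$.

Put $\rho_i=\sqrt{\kappa\gamma h_i}/16$. For an interval $A$ of level $i$, let $\omega_A=|F''\cap A|$, and let $G_A$ be the union of the open discs of radius $\rho_i$ centered at $\zeta_x$, $x\in F''\cap A$.

Let $i<T$. Points of $F''$ in different halves of $A$ are at least $\gamma h_i\ge4^{-T}H$ apart, so by (4) their discs are disjoint. Hence $G_A$ is the disjoint union, over the halves $A'$ of $A$, of the $(\rho_i-\rho_{i+1})$-neighborhoods of $G_{A'}$. By the Brunn–Minkowski inequality, such a neighborhood, if nonempty, has area at least $(\sqrt{|G_{A'}|}+\rho_i/2)^2$. The Cauchy–Schwarz inequality now gives
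$$\sqrt{\omega_A|G_A|}\ge\sum_{A'}\sqrt{\omega_{A'}}\Big(\sqrt{|G_{A'}|}+\rho_i/2\Big).$$
Use $\sqrt{\omega_{A'}}\ge\omega_{A'}/\sqrt{h_i}$ in the last term, and sum over intervals and levels. We obtain
$$\sum_{A\text{ of level }0}\sqrt{\omega_A|G_A|}\ge T|F''|\sqrt{\kappa\gamma}/32 .\tag{5}$$

At level 0, (3) with $h=\gamma H$ shows that $\sigma_\zeta(A)\ge\kappa/4$ for all $\zeta\in G_A$. So a point $\zeta$ lies in at most $8\Lambda/\kappa$ of these sets. They all lie in a fixed ball, and therefore $\sum_A|G_A|\le C/\kappa$. The left side of (5) is then at most $\sqrt{C|F''|/\kappa}$. It follows that
$$|F''|\le\frac{C}{\kappa^2\gamma T^2}=O\Big(\frac1{\kappa^3L}\Big).\qquad∎$$

## 3. Two Theorems

A *partition* is a finite cover by full-dimensional convex polytopes with disjoint interiors, called its cells.

*Definition:* A pair of partitions of $P$ and $Q$ is *$\varepsilon$-bilinear* for $V$ if, on each product of two cells, $V$ differs by at most $\varepsilon$ from a bilinear function.

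*Remark:* The case $\varepsilon=0$ is the property of Ponssard and Sorin. For an $\varepsilon$-bilinear pair, every $V(\cdot,q)$ has defect at most $4\varepsilon$ on every segment contained in a cell of $P$.

*Theorem 1:*

(a) The value of every finite game has a 0-bilinear pair with at most $B^{4(k-1)}$ cells in $P$ and at most $B^{4(l-1)}$ cells in $Q$.

(b) If $k,l\ge2$ and $m,n\ge20$, there is a game for which every such pair has at least $B^{(k-1)/32}$ cells in $P$.

(c) Fix $k,l\ge2$, and let $m,n\to\infty$ with $m/n\to0$ or $\infty$. The number of cells needed in $P$ in the worst case is $B^{(1/2+o(1))(k-1)}$.

*Proof:* A family of $h$ walls cuts $P$ into at most $(h+1)^{k-1}$ cells, and every $V(\cdot,q)$ is linear on each of them. Cut $Q$ in the same way. On a product of cells, $V$ is then linear in each variable. Lemmas 1 and 2 give the upper bounds. The lower bounds are proved in section 5.1. ∎

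*Theorem 2:* Let $k\ge2$ and $0<\varepsilon\le1/2$. Put $\lambda=\log(1/\varepsilon)$, and define $N_+$ and $N_-$ as follows.

| | $l=1$ | $l=2$ | $l=3$ | $l\ge4$ |
|---|---|---|---|---|
| $N_+$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-3/4}$ | $\varepsilon^{-1}\lambda^{-1/(k+2)}$ | $\varepsilon^{-1}$ |
| $N_-$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-3/4}$ | $\varepsilon^{-1}\lambda^{-1}$ | $\varepsilon^{-1}$ |

(a) Every $V\in\mathcal V$ has an $\varepsilon$-bilinear pair with at most $CN_+^{k-1}$ cells in $P$. The same pair satisfies the corresponding bound in $Q$, with $k$ and $l$ exchanged.

(b) There is a finite game with payoffs in $[-1,1]$ for which every $\varepsilon$-bilinear pair has at least $cN_-^{k-1}$ cells in $P$.

*Proof:* Part (b) is proved in section 5.2. For (a) we may take $\varepsilon$ small, and an error $O(\varepsilon)$ is enough. We first construct a partition of $P$ such that all $U(\cdot,\zeta)$, $\zeta\in Z$, have defects $O(\varepsilon)$ within each cell.

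*Case $l\le2$.* Choose a $\sqrt\varepsilon$-net $\zeta_1,\dots,\zeta_M$ of $Z$, with $M=O(\varepsilon^{-d'/2})$. Let $f$ be the average of the functions $U(\cdot,\zeta_j)$. Apply Lemma 3 to $f$, with no second variable and with accuracy $\varepsilon/M$. It gives $O((M/\varepsilon)^{d/2})$ affine functions whose minimum lies between $f$ and $f+\varepsilon/M$. Take as cells the domains of linearity of this minimum.

Within a cell, the defects of $f$ are at most $2\varepsilon/M$. Defects of concave functions are nonnegative, so those of each $U(\cdot,\zeta_j)$ are at most $2\varepsilon$. By Lemma 4(ii), those of $U(\cdot,\zeta)$ are at most $12\varepsilon$ for all $\zeta\in Z$. The number of cells is $O(\varepsilon^{-d(d'+2)/4})$, as required.

*Case $l=3$.* Put $\kappa=\lambda^{-1/(d+3)}$ and $\delta=\varepsilon/\kappa$. Call $p\in[0,1]^d$ *good* if all $U(\cdot,\zeta)$, $\zeta\in Z$, have defect at most $\varepsilon$ on the $d$ coordinate segments $[p-\delta e_i,p+\delta e_i]$. By Lemma 5 and Fubini's theorem, the other points have volume $O(1/(\kappa^3\lambda))=O(\kappa^d)$.

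Cut $[0,1]^d$ into cubes of side between $\delta/(2d)$ and $\delta/d$. Suppose that a cube contains a good point $p$. Subtract $U(\cdot,\zeta)$ from an affine function supporting it at $p$. The difference is convex and nonnegative, and it is at most $\varepsilon$ at the points $p\pm\delta e_i$. The convex hull of these points contains the cube, so the defects in the cube are at most $2\varepsilon$.

Cut each remaining cube into cubes of side between $\varepsilon/2$ and $\varepsilon$. In these the defects are $O(\varepsilon)$ by the Lipschitz property. There are $O((\kappa/\varepsilon)^d)$ cubes in all, and we intersect them with $P$.

*Case $l\ge4$.* A uniform grid of mesh $\varepsilon$ suffices.

By Lemma 4(i), all $V(\cdot,q)$ now have defects at most $\eta=O(\varepsilon)$ within each cell. Partition $Q$ in the same way, and consider a product $A\times D$ of cells.

Let $o$ be the centroid of $A$, and let $g\ge0$ be the difference between an affine function supporting $V(\cdot,q)$ at $o$ and $V(\cdot,q)$. For $p\in A$, the point $p'=o-(p-o)/d$ lies in $A$, by a classical property of the centroid. On $[p',p]$, the chord of $g$ exceeds $g$ by at most $\eta/2$ at the midpoint, hence by at most $\eta$ everywhere. Evaluating at $o$ gives $g(p)\le(d+1)\eta$. So $V(\cdot,q)$ is within $O(\varepsilon)$ of an affine function on $A$.

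Let $\Pi_A$ be affine interpolation in $p$ at the vertices of a simplex of largest volume in $A$. Barycentric coordinates for this simplex lie in $[-1,1]$ on $A$. Thus $\Pi_A$ has norm at most $k$ for the supremum norm, and it fixes affine functions. Define $\Pi_D$ similarly. On $A\times D$,
$$\|V-\Pi_A\Pi_DV\|\le\|V-\Pi_AV\|+k\|V-\Pi_DV\|=O(\varepsilon),$$
and $\Pi_A\Pi_DV$ is bilinear. ∎

*Remark:* A uniform grid therefore has the optimal worst-case order in $P$ if and only if player 2 has at least four types.

## 4. Applications

### 4.1 Covers by Products

If the products need not come from one pair of partitions, concavity and convexity give a gain for all $k$ and $l$.

*Corollary:* For $V\in\mathcal V$ and $0<\varepsilon\le1$, the set $P\times Q$ is covered by $O(\varepsilon^{-(k+l-2)/2})$ products of polytopes, on each of which $V$ is within $\varepsilon$ of an affine function.

*Proof:* For a class in Lemma 3, let $A$ and $D$ be the convex hulls of its points $p$ and of its points $q$. If $(p,q,w,v)$ is in the class and $q'\in D$, then
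$$V(p,q')\ge V(p,q)+v\cdot(q'-q)\ge g(p,q')-2\varepsilon .$$
By concavity, $V\ge g-2\varepsilon$ on $A\times D$. Symmetrically, $V\le g+2\varepsilon$ there. Enlarge $A$ and $D$ to polytopes of $P$ and $Q$ within distance $\varepsilon$, and rescale $\varepsilon$. ∎

### 4.2 Computation of $V(p,q)$

Let $k=l=2$. The cells are intervals, and $\Pi_A\Pi_DV$ is ordinary bilinear interpolation. This preserves concavity in $p$ and convexity in $q$. A suitable table of $O(\varepsilon^{-3/2})$ values of $V\in\mathcal V$ thus gives an $\varepsilon$-approximation with all three properties in the theorem of Ponssard and Sorin. The Lipschitz property alone would give $O(\varepsilon^{-2})$.

With more types, we do not claim that the approximation in Theorem 2 is continuous or concave-convex.

### 4.3 Repeated Games with Incomplete Information

Consider a repeated game with independent types and stage payoffs in $[-1,1]$. The average values of its finite repetitions belong to $\mathcal V$. So does their limit whenever it exists, as it does in the setting of *Mertens/Zamir* [1971–1972]. Ponssard and Sorin noted that this limit need not be piecewise bilinear. Theorem 2(a) and the corollary apply to it and to every finite repetition, with bounds independent of the number of stages.

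## 5. Two Examples

### 5.1 The Lower Bounds in Theorem 1

*A program with many pieces.* We begin with a variant of the constructions of *Murty* [1980] and *Amenta/Ziegler* [1999]. Take integers $t\ge1$ and $h\ge2$, and put $M=h^t$. For $x\in[0,1]$, let $\varphi(x)$ be the value of
$$\text{Min }\sum_{j=1}^t\eta^j\sum_{i=0}^h i^2u_{ji}$$
subject to
$$u\ge0,\qquad\sum_iu_{ji}=1,\qquad\sum_i i\,u_{ji}=hx_{j-1}\qquad(j=1,\dots,t),$$
where $x_0=x$ and $x_j$ stands for $\sum_{i\text{ odd}}u_{ji}$.

If the $t$ inner sums are minimized lexicographically, the solution is unique: $u_j$ is carried by the integers adjacent to $hx_{j-1}$. Then $x_j=\operatorname{dist}(h^jx,2\mathbf Z)$. The edges of the feasible polytopes have finitely many possible directions, independently of $x$. So for small $\eta>0$ this solution is the unique optimum for every $x$.

On an interval where $\varphi$ is affine, a unique optimum must be affine too. But $x_t$ has a corner at every interior multiple of $1/M$. Hence $\varphi$ has at least $M$ pieces.

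The dual program has $2t$ variables and $t(h+1)$ constraints, and the parameter appears in its objective. The program $\max_x\{\tau x-\varphi(x)\}$, with $x$ eliminated, has $t(h+1)$ variables and at most $2t$ constraints; its value also has at least $M$ pieces. Sign conditions are not counted as constraints. After an affine change of parameter, we thus have a program of either size,
$$\max\{A_0(u)+\tau A_1(u):u\in\Pi\},$$
whose value is finite and has at least $M$ pieces on $(0,1)$.

Choose $\tau_1<\dots<\tau_M$ in the interiors of distinct pieces, with slopes $s_1<\dots<s_M$. For some $\gamma>0$, comparison with the parameters $\tau_i\pm\gamma$ shows that each $u\in\Pi$ falls short of the optimum at $\tau_i$ by at least $\gamma|A_1(u)-s_i|$. Let $\psi$ be an increasing affine function such that all $c_i=\psi(s_i)$ lie in $(0,1)$.

*Walls in $k-1$ directions.* Put $N=\lfloor M/(k-1)\rfloor$, and form $k-1$ consecutive blocks of $N$ indices $i$. Let $\theta_r$ lie just below the first $\tau_i$ of block $r$. Consider the program
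$$\text{Max }A_0(u)+\tau A_1(u)+\sum_{r<k}(\tau-\theta_r)z_r-\delta y\tag{6}$$
subject to
$$u\in\Pi,\qquad0\le z_r\le p^r,\qquad y\ge0,\qquad y\ge\sum_{r<k}z_r-\psi(A_1(u)).$$

Let $\tau=\tau_i$, with $i$ in block $r$. Without the term $-\delta y$, an optimum has $A_1(u)=s_i$ and $z=(p^1,\dots,p^r,0,\dots,0)$. Deviations in these quantities cost at a positive linear rate that does not depend on $p$. So for small $\delta>0$ the value of (6) is an affine function of $p$ minus
$$\delta\,(p^1+\dots+p^r-c_i)_+ .\tag{7}$$

For each choice of one index $i_r$ in every block, take a point $p$ with $p^1+\dots+p^r$ slightly above $c_{i_r}$ for all $r<k$. This gives $N^{k-1}$ interior points of $P$. On the segment joining any two of them, (7) shows that the value of (6) has positive defect for some $\tau_i$.

*The game.* For each type of player 1, reserve an idle move and a move whose mass is $z_r$. Assign each other variable of (6) to its own pair $(r,i)$. Represent it by $H\alpha_i^r$ if it is nonnegative, and by $H\alpha^r_i-\sqrt H$ if it is free.

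For each type of player 2, reserve an idle move. Represent the multipliers of the constraints in the same way through $\beta$, and put $\tau=\sum_j\beta^1_j$. The sign conditions and the bounds on $z$ receive no multipliers. All unassigned moves are idle.

The Lagrangian of (6) is affine in $\alpha$ and in $\beta$. Both have total mass 1, so the Lagrangian is the payoff function of a finite game. Fix interior $p$ and $q$, and let $H\to\infty$. Fixed values of the variables other than $z$, and of the multipliers, then use only mass $o(1)$.

Player 2 can therefore play optimal multipliers, so $V(p,q)$ is at most the value of (6). Player 1 can play an optimal solution with each positive $z_r$ lowered by $o(1)$, which is still feasible. Hence $V(p,q)$ tends to the value of (6).

Choose interior priors $q$ with $q^1=\tau_i$. Only finitely many defects were used above, so they are all positive for $V$ when $H$ is large. Every 0-bilinear pair then has at least $N^{k-1}$ cells in $P$.

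*The sizes.* The players have $k(m-2)$ and $l(n-1)$ available pairs. One of them needs $2t+1$ and the other $t(h+1)+1$, in either order.

For (b), the available numbers are at least $0.9\mu$ and $0.9\nu$. Take $t=2\lfloor\mu/10\rfloor$ and $h=\lceil2\nu/\mu\rceil$. Since $\mu\ge40$, we have $4\mu/25\le t\le\mu/5$, and both requirements are met. Moreover
$$\sqrt M=h^{t/2}\ge ht/2\ge4\nu/25\ge k,$$
so $N\ge\sqrt M$. Finally,
$$B\le(2e\nu/\mu)^\mu\le h^{5\mu/2}\le M^{16}\le N^{32}.$$

For (c), take $t=\mu/2-O(1)$ and $h=\lfloor\nu/\mu\rfloor$. Then
$$\log N=(1/2+o(1))\,\mu\log(\nu/\mu)=(1/2+o(1))\log B.$$
This completes the proof of Theorem 1. ∎

### 5.2 The Lower Bounds in Theorem 2

In this game each player forecasts the type of the other, and the forecast of player 1 shifts the grid available to player 2. Identify the types with the vertices $e^r$ of $P\subset\mathbf R^d$ and $e^s$ of $Q\subset\mathbf R^{d'}$. Suppose that $0<\kappa\le1$ and that $q_0,\dots,q_{M-1}\in Q$ satisfy
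$$|q_i-q_j|^2\ge d\kappa^2|i-j|/M\qquad\text{for all }i,j.\tag{8}$$
Let $Y_i=\kappa(\mathbf Z+i/M)\cap[-1,2]$. Player 1 announces $i$, and then player 2 chooses $y\in Y_i^d$. The payoff is
$$|y|^2-2y\cdot e^r+2q_i\cdot e^s-|q_i|^2 .$$
The normal form is finite. Its payoffs are bounded by a constant, by which we divide at the end. Put
$$f_i(p)=\min_{y\in Y_i^d}(|y|^2-2y\cdot p)=-|p|^2+\sum_{r=1}^d\operatorname{dist}(p^r,Y_i)^2 .$$
These functions are concave, and $|f_i-f_j|\le d\kappa^2|i-j|/M$.

We claim that $V(p,q_j)=|q_j|^2+f_j(p)$. Player 1 guarantees this amount by announcing $j$. Conversely, suppose that he announces $i$ with total probability $\pi_i$ and induces the posterior $p_i$. By (8) and concavity, a best reply holds him to
$$\sum_i\pi_i\big(f_i(p_i)+|q_j|^2-|q_i-q_j|^2\big)\le|q_j|^2+\sum_i\pi_if_j(p_i)\le|q_j|^2+f_j(p).$$

Each $f_j$ is a sum of concave functions of single coordinates, with slope jumps $2\kappa$ at the points of $\kappa(\mathbf Z+j/M+1/2)$. As $j$ varies, these points form a grid of mesh $\delta=\kappa/M$.

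Suppose that a cell has width at least $3\delta$ in some coordinate. Then it contains a segment projecting onto $[x-\delta,x+\delta]$ for a point $x$ of this grid. On that segment, some $f_j$ has defect at least $2\kappa\delta$. By the remark following the definition, this is impossible for an $\varepsilon$-bilinear pair when $\varepsilon\le c\kappa^2/M$. Comparing volumes, we conclude that
$$\varepsilon\le c\kappa^2/M\quad\Longrightarrow\quad P\text{ has at least }c(M/\kappa)^d\text{ cells}.\tag{9}$$

It remains to satisfy (8), with $\kappa^2/M$ of order $\varepsilon$ and large enough for (9). We may take $\varepsilon$ small.

If $l=1$, take $M=1$ and $\kappa$ of order $\sqrt\varepsilon$.

If $l=2$, take $q_i=i/M$ and $\kappa^2=1/(dM)$. Then $M$ is of order $\varepsilon^{-1/2}$, and $M/\kappa$ is of order $\varepsilon^{-3/4}$.

If $l\ge3$, we use a Cantor set, as in the example of *Whitney* [1935]. Let $b=\min(d',3)$ and $M=2^{bT}$. Write $i$ in base $2^b$, and regard its digits as vectors $\xi_1,\dots,\xi_T\in\{0,1\}^b$, the most significant first. For $0<\rho<1/2$, put
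$$q_i=\tfrac13\sum_{t=1}^T\rho^t\xi_t\in Q,$$
with any remaining coordinates equal to zero. If the digits of $i$ and $j$ first differ at place $t$, then
$$|i-j|/M\le2^{-b(t-1)},\qquad|q_i-q_j|\ge\tfrac13(1-2\rho)\rho^t .$$

If $l\ge4$, take $\rho=2/5$. Since $\rho^2\ge1/8$, condition (8) holds with a constant $\kappa$, and $M/\kappa$ is of order $1/\varepsilon$.

If $l=3$, take $\rho=(1-1/T)/2$ with $T\ge2$. Then $\rho^t\ge2^{-t}/4$ for $t\le T$, so (8) holds with $\kappa=c/T$. Choose $T$ so that $4^{-T}T^{-2}$ is of order $\varepsilon$. Then $M/\kappa$ is of order $1/(\varepsilon\log(1/\varepsilon))$.

In every case (9) gives $cN_-^{k-1}$ cells. This completes the proof of Theorem 2. ∎
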